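\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\usepackage{microtype}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\LCS}{\operatorname{LCS}}
\newcommand{\SHIFT}{\operatorname{SHIFT}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\definition}{\textit}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}

\title{Longest common subsequences of noisy overlapping words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two windows of a random word, of length $n$ and shifted by $\alpha n$, are
copied with insertions, deletions and substitutions. The copies are made
independently by the same stationary mechanism, with finite mean output per
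position. We prove that their longest common subsequence (LCS) has length
$(\max(\gamma,\beta-\lambda\alpha)+o(1))n$. Here $\gamma$ and $\beta$ are the
rates for unrelated and for coinciding windows, and $\lambda$ is given by a
variational formula. For bounded errors of finite range with $\beta>\gamma$, we
locate every LCS. Below the critical shift it follows the true alignment to
within $O(\log n)$ in the middle of the overlap, and above the critical shift it
stays at a linear distance. For bounded memoryless errors with uniform erroneous
symbols, we find the limit of the critical shift as the alphabet size $k$ grows,
in terms of Ulam's problem with a defect line. In that setting a theorem of
Basu, Sidoravicius and Sly then implies that, for every $\eps>0$ and large $k$,
the LCS detects and aligns coinciding windows even if the copies share only a
fraction $\eps/\sqrt k$ of their symbols.
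\end{abstract}

\section{Introduction}
Let $k\ge2$ and $[k]\eqdef\{1,\dots,k\}$. By a \definition{word} we mean a
finite string of symbols from $[k]$, and $|W|$ is the length of $W$. A
\definition{common subsequence} of $V$ and $W$ is a set of noncrossing edges,
no two with a common end, each joining a symbol of $V$ to an equal symbol of
$W$. One with the most edges is an LCS, and its size is $\LCS(V,W)$. For
independent uniform words of length $n$, the mean size is $(\gamma_k+o(1))n$
\cite{CS}, and $\gamma_k\sim2/\sqrt k$ as $k\to\infty$ \cite{KLM}.

Suppose instead that $V$ and $W$ are windows of one random word, shifted by
$\alpha n$. Bukh and Hogenson \cite{BH} proved that $\LCS(V,W)$ is then about
$\max(\gamma_k,1-\alpha)n$. Ganguly, Mossel and R\'acz \cite{GMR} had seen such
a transition in simulations of the edit distance. Both papers are motivated by
the task of deciding whether two reads come from the same part of a genome.

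That task is hard because reads have errors, and errors change the problem. For
example, take the windows \textsf{gatta} and \textsf{ttaca} of
\textsf{gattaca}. A deletion turns the first into \textsf{gata}, and a
substitution turns the second into \textsf{tgaca}. What survives of the overlap
is \textsf{ta}, but the LCS is \textsf{gaa}. Without errors, a common
subsequence that touches the true alignment is no longer than the overlap. With
errors this fails, and true and accidental matches compete everywhere.

We allow very general errors. Let the \definition{genome} $Z=(Z_t)_{t\in\Z}$
consist of independent uniform symbols. Let $U$ and $U'$ be two further
independent sequences of independent uniform elements of $[0,1]$. A
\definition{sequencer} is a measurable function $f$ that maps $(Z,U)$ to a
possibly empty word, with $0<\mu\eqdef\E|f|<\infty$. At the \definition{site}
$t$ it produces the \definition{blocks}
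\[
A_t\eqdef f(Z_{t+\cdot},U_{t+\cdot}),\qquad B_t\eqdef f(Z_{t+\cdot},U'_{t+\cdot}).
\]
Write $A[s,t)$ for the concatenation $A_s\dotsm A_{t-1}$, and likewise for $B$.
For $0\le\alpha\le1$ we study
\[
\SHIFT(n,\alpha)\eqdef\LCS\bigl(A[0,n),\,B[\alpha n,n+\alpha n)\bigr).
\]
We omit integer parts where they do not matter. The errors may depend on the
surrounding symbols and may come in bursts. The choice $f=Z_0$ gives the model
of \cite{BH}.

Two special classes will appear. A sequencer is \definition{local} if, for some
$D$, it satisfies $|f|\le D$ and depends only on the coordinates $|t|\le D$. A
\definition{plain} sequencer works as follows. At each site it independently
draws, from a fixed distribution, a \definition{pattern}: a string of length at
most $D$ over $\{\mathsf c,*\}$ with at most one $\mathsf c$. It then replaces
$\mathsf c$ by $Z_t$ and each $*$ by a fresh uniform symbol. Thus the empty
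pattern is a deletion, $*$ is a substitution, and $*\mathsf c$ is an insertion.
For a plain sequencer we put
\[
\rho\eqdef\Pr[\text{the pattern contains }\mathsf c]^2/\mu .
\]
Within the overlap, this is the fraction of the symbols of one read that are
\definition{shared}, meaning that they were copied into both reads.

\section{Results}
Let $B'$ be produced in the same way as $B$, but from an independent genome.
Define
\begin{align*}
g(x,y)&\eqdef\lim_{n\to\infty}\tfrac1n\E\LCS\bigl(A[0,xn),B'[0,yn)\bigr),
 &\gamma&\eqdef g(1,1),\\
\beta&\eqdef\lim_{n\to\infty}\tfrac1n\E\LCS\bigl(A[0,n),B[0,n)\bigr),
\end{align*}
and
\begin{equation}\label{eq:p}
p\eqdef\sup_{t\ge0}\bigl(g(1+t,t)-\beta t\bigr),\qquad \lambda\eqdef\beta-2p .
\end{equation}
By Lemma~\ref{lem:basic} below, the limits exist and
$0\le\beta-\gamma\le\lambda\le\beta$.

\begin{thm}\label{thm:law}
For every sequencer and every $\alpha\in[0,1]$,
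\[
\frac{\SHIFT(n,\alpha)}n\longrightarrow\max(\gamma,\ \beta-\lambda\alpha)
\qquad\text{in }L^1 .
\]
If the sequencer is local and $\eps>0$ is fixed, a deviation from the limit by
more than $\eps$ has probability exponentially small in $n$.
\end{thm}

So the dependence between the reads enters only through the number $\beta$. Put
$\alpha_c\eqdef(\beta-\gamma)/\lambda$ if $\beta>\gamma$, and $\alpha_c\eqdef0$
otherwise. The overlap lengthens the LCS by a linear amount precisely when
$\alpha<\alpha_c$. Without errors $\beta=\lambda=1$, and we recover the leading
term in \cite{BH}.

The obvious guess from \cite{BH} would be $\max(\gamma,(1-\alpha)\beta)$, the
better of chance and the overlap. The second term is in fact
$(1-\alpha)\beta+2\alpha p$, because each overhanging end contributes too. For a
plain sequencer, greedy embedding gives $g(1+t,t)=\mu t$ for $t\le1/(k-1)$.
Hence $p\ge(\mu-\beta)/(k-1)$, and the guess is wrong whenever
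$\gamma<\beta<\mu$ and $0<\alpha<\alpha_c$. Variational formulas of this kind
describe a slow bond in the exclusion process \cite{Sep} and inhomogeneous
first-passage percolation \cite{ADS}.

Next we ask whether an LCS finds the true alignment. An edge between a symbol of
$A_s$ and a symbol of $B_t$ has \definition{span} $t-s$, so the true alignment
has span $0$. If $\beta>\gamma$, the supremum in \eqref{eq:p} is attained
exactly on a compact interval $[t_-,t_+]$.

\begin{thm}\label{thm:shape}
Fix a local sequencer with $\beta>\gamma$, and fix $\alpha\in[0,1]$ and
$\eps>0$. There are $C,c>0$ such that the following hold for all $n$.
\begin{enumerate}
\item[(a)] If $\alpha>\alpha_c$, then with probability at least $1-Ce^{-cn}$
every edge of every LCS has span at least $cn$.
\item[(b)] If $\alpha<\alpha_c$, then the same holds for the edges from those
$A_s$ with $s/n\notin(\alpha+\alpha t_--\eps,\ 1-\alpha t_-+\eps)$.
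\item[(c)] If $\alpha<\alpha_c$ and
$s/n\in[\alpha+\alpha t_++\eps,\ 1-\alpha t_+-\eps]$, then for all $x\ge0$,
\[
\Pr[\text{some LCS has an edge from $A_s$ with }|\mathrm{span}|\ge x]\le Ce^{-cx}.
\]
For $\alpha=0$ this holds for all $s$.
\end{enumerate}
\end{thm}

The interval in (c) is nonempty for small $\eps$, by Lemma~\ref{lem:var}. On it,
all spans are $O(\log n)$ with high probability. For a plain sequencer with
$\gamma<\beta<\mu$ we have $t_-\ge1/(k-1)$. Part (b) then says that about
$\alpha n/(k-1)$ sites or more are misaligned at each end of the overlap,
however rare the errors are.

The closest earlier result is that of Lember, Matzinger and Vollmer \cite{LMV}.
They take $\alpha=0$ and memoryless errors, and prove that the optimal
alignments are logarithmically close to one another under a numerical condition
of strong relatedness. Our only such condition is $\beta>\gamma$. By
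Theorem~\ref{thm:law}, it holds exactly when relatedness affects the leading
term for some shift.

It remains to see how much noise the condition $\beta>\gamma$ tolerates. For a
plain sequencer $\gamma=\mu\gamma_k$ and $\beta\ge\mu\rho$, so
$\rho>\gamma_k$ is enough. Over a large alphabet far less is enough.

For $r\ge0$, let $\Pi_r$ be the union of a Poisson process of intensity $1$ in
the plane and an independent Poisson process on the diagonal $y=x$, with $r$
points per unit of $x$. Let $\cL_r(P,Q)$ be the size of the longest increasing
chain of $\Pi_r$ in the box with corners $P\le Q$, and let
\[
\kappa(r)\eqdef\lim_{T\to\infty}\tfrac1T\E\cL_r\bigl((0,0),(T,T)\bigr).
\]

\begin{thm}\label{thm:large}
Fix $D$. Consider plain sequencers with patterns of length at most $D$, along a
sequence with $k\to\infty$ and $\rho\sqrt k\to r\in[0,\infty]$. If $r<\infty$,
then
\[
\frac\beta\gamma\to\frac{\kappa(r)}2
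\qquad\text{and}\qquad
\alpha_c\to\sqrt{\frac{\kappa(r)-2}{\kappa(r)+2}} .
\]
The last limit is $0$ for $r=0$, and lies strictly between $0$ and $1$ for
$0<r<\infty$. If $r=\infty$, then $\alpha_c\to1$.
\end{thm}

This extends the theorem of Kiwi, Loebl and Matou\v{s}ek \cite{KLM} to related
words, and we follow their plan of comparing small boxes with Ulam's problem.
Positivity of the limit is not proved from scratch. It rests on the inequality
$\kappa(r)>2$ of Basu, Sidoravicius and Sly \cite{BSS}. Passing to subsequences
gives the following.

\begin{cor}\label{cor}
For all $\eps>0$ and $D$ there are $k_0$ and $\alpha_0>0$ with the following
property. If $k\ge k_0$, then every plain sequencer with patterns of length at
most $D$ and with $\rho\ge\eps/\sqrt k$ has $\beta>\gamma$ and
$\alpha_c\ge\alpha_0$.
\end{cor}

So Theorem~\ref{thm:shape} applies, and every LCS tracks the true alignment,
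even when the shared symbols can account for only about an $\eps/2$ fraction of
its edges.

Hwa and L\"assig \cite{HL} described the onset of detection by alignment as a
localization transition, on physical grounds. Corollary~\ref{cor} shows that any
threshold for $\rho$ is $o(\gamma_k)$. We do not know whether, for a fixed $k$,
every $\rho>0$ gives $\beta>\gamma$. Note also that our results concern the LCS
of the two entire reads. For optimal tests of overlap under substitution noise,
see \cite{LW}.

\section{Tools}
We begin with four known results.

\begin{lem}[McDiarmid's inequality, \cite{McD}]\label{lem:mcd}
Let $X$ be a function of $m$ independent variables, none of which can change $X$
by more than $b$. Then $\Pr[X\ge\E X+x]\le\exp(-2x^2/mb^2)$ for $x\ge0$. The
same bound holds for the lower tail.
\end{lem}

\begin{lem}[Finner's inequality, \cite{Fin}]\label{lem:finner}
Let $F_1,\dots,F_m$ be nonnegative functions of independent variables, and
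suppose that each variable affects at most two of them. Then
$\E\prod_iF_i\le\prod_i(\E F_i^2)^{1/2}$.
\end{lem}

\begin{lem}[\cite{LS,VK} and \cite{BSS}]\label{lem:bss}
We have $\kappa(0)=2$, and $2<\kappa(r)\le 2+r$ for every $r>0$.
\end{lem}

The upper bound here is trivial. By superadditivity we also have
\begin{equation}\label{eq:square}
\E\cL_r\bigl((0,0),(T,T)\bigr)\le\kappa(r)T\qquad\text{for all }T.
\end{equation}

\begin{lem}[\cite{BLM}]\label{lem:blm}
For $\theta>0$, \ $\log\E e^{\theta\cL_r(P,Q)}\le(e^\theta-1)\,\E\cL_r(P,Q)$.
\end{lem}

In \cite{BLM} this is proved for self-bounding functions of finitely many
independent variables, such as the longest chain. For the Poisson case, take $m$
variables, each of which is a random point with probability proportional to
$1/m$ and is empty otherwise, and let $m\to\infty$.

\begin{lem}\label{lem:basic}
The limits $g$ and $\beta$ exist. The function $g$ is symmetric, nondecreasing,
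Lipschitz, homogeneous and concave, and $\E\LCS(A[0,a),B'[0,b))\le g(a,b)$.
Moreover $\beta\ge\gamma$, and
\begin{equation}\label{eq:half}
g(x,y)\le\gamma(x+y)/2,\qquad g(1+t,t)-\beta t\le\gamma/2-(\beta-\gamma)t .
\end{equation}
Finally, for each $\eta>0$ we can replace $f$ by a local sequencer while
changing $\beta$, the values of $g$ on $[0,1]^2$, and $\SHIFT(n,\alpha)/n$ in
$L^1$, by at most $\eta$.
\end{lem}
\begin{proof}
Both expectations are superadditive, and one more block adds at most $\mu$ to
them. This gives the limits and the listed properties of $g$. Concavity and
symmetry give \eqref{eq:half}.

For the approximation, first replace $f$ by the empty word whenever $|f|$
exceeds a large constant. The result takes finitely many values. So it agrees,
outside an event of arbitrarily small probability, with a function $\tilde f$ of
finitely many coordinates that takes the same values. Thus we can make
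$\E[(|f|+|\tilde f|)1_{f\ne\tilde f}]\le\eta/2$. Replacing a block changes an
LCS by at most the larger of the old and the new length, and the claim follows.

It therefore suffices to prove $\beta\ge\gamma$ for a local sequencer. Cut
$A[0,n)$ into pieces of $m$ sites, and match each piece with the piece of $B$
lying $m+2D+1$ sites further on. The two pieces are independent. Hence
$m\beta\ge\E\LCS(A[0,m),B'[0,m))$, and we let $m\to\infty$.
\end{proof}

In particular $0\le p\le\gamma/2$. The next lemma explains the definition of
$\lambda$. It holds with any number $\beta\ge\gamma$ in \eqref{eq:p}. Let
\[
H(\alpha)\eqdef\max_{0\le 2t\le1-\alpha}
 \bigl(2g(\alpha+t,t)+\beta(1-\alpha-2t)\bigr).
\]

\begin{lem}\label{lem:var}
We have $\max(\gamma,H(\alpha))=\max(\gamma,\beta-\lambda\alpha)$. If
$\alpha<\alpha_c$, then $2\alpha t_+<1-\alpha$. For fixed $g$, the value of
$\alpha_c$ is nondecreasing in $\beta$.
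\end{lem}
\begin{proof}
For $\alpha=0$ we have $H(0)=\beta$. For $\alpha>0$, homogeneity shows that
$\beta-\lambda\alpha$ is the supremum over all $t\ge0$ of the expression
defining $H(\alpha)$. If $2t\ge1-\alpha$, then by \eqref{eq:half} that
expression is at most
\[
\gamma(\alpha+2t)+\beta(1-\alpha-2t)\le\gamma .
\]
This proves the first two claims. The third follows because $\alpha<\alpha_c$
if and only if $H(\alpha)>\gamma$, and $H$ is nondecreasing in $\beta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:law}}\label{sec:law}
The quantity $\max(\gamma,H(\alpha))$ changes by $O(\eta)$ under the
approximation in Lemma~\ref{lem:basic}. By Lemma~\ref{lem:var}, we may therefore
assume that the sequencer is local.

We work in the plane of sites. An edge between $A_s$ and $B_t$ has
\definition{position} $(s,t)$, and we also call $t-s$ the span of the point
$(s,t)$. For lattice points $P=(s,t)\le Q=(s',t')$, put
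\[
L(P,Q)\eqdef\LCS\bigl(A[s,s'),B[t,t')\bigr),\qquad
L^\circ(s,s')\eqdef L\bigl((s,s),(s',s')\bigr).
\]
A \definition{path} moves by unit steps up and to the right. The positions of
the edges of a common subsequence lie on a path. Let $w(\Gamma)$ be the largest
size of a common subsequence with all positions on the path $\Gamma$. Then $w$
is subadditive when a path is cut into pieces. If $\Gamma$ goes from $P$ to $Q$,
then
\begin{equation}\label{eq:cut}
w(\Gamma)\le L(P,Q)+2D,
\end{equation}
since only the last block of each word is left out on the right. Moving the
window of $B$ by $d$ sites gives
\begin{equation}\label{eq:move}
\bigl|L\bigl((s,s+d),(s',s'+d)\bigr)-L^\circ(s,s')\bigr|\le D|d| .
\end{equation}

The triples $(Z_t,U_t,U'_t)$ are independent. Changing one of them alters at
most $2(2D+1)$ blocks, and so changes an LCS by at most $2D(2D+1)$.
Lemma~\ref{lem:mcd} thus reduces the last sentence of the theorem to the
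convergence of the mean. It also gives, for every $\eps>0$,
\begin{equation}\label{eq:diag}
\Pr\bigl[\,|L^\circ(s,s+\ell)-\beta\ell|\ge\eps\ell\,\bigr]\le Ce^{-c\ell}.
\end{equation}

Away from the diagonal the reads behave as if they were unrelated. Bukh and
Hogenson show this for spans of linear size, by cutting into nonoverlapping
blocks. We need it down to spans of constant size.

\begin{lem}\label{lem:off}
For each $\eps>0$ there are $R,C,c>0$ such that the following holds for every
point $P$ and every $\ell\ge1$. With probability at least $1-Ce^{-c\ell}$, every
path $\Gamma$ of $\ell$ steps from $P$ whose spans are all at least $R$ in
absolute value satisfies
\[
w(\Gamma)\le g(Q-P)+\eps\ell,
\]
where $Q$ is the end of $\Gamma$.
\end{lem}
\begin{proof}
Let $m$ be a large integer and put $R=m+2D+1$. We may assume $\ell\ge m$. Cut
$\Gamma$ after every $m$ steps, obtaining points $P=P_0\le\dots\le P_J=Q$ with
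$J\le2\ell/m$. By \eqref{eq:cut},
\[
w(\Gamma)\le X+2DJ,\qquad\text{where }X\eqdef\sum_iL(P_{i-1},P_i).
\]

Fix the points $P_i$. In each summand, the sites used by $A$ are more than $2D$
away from those used by $B$, so the two words are independent. Hence
$\E X\le\sum_ig(P_i-P_{i-1})\le g(Q-P)$. Different summands may be dependent,
but each block occurs in at most one of them, and $X$ depends on at most
$\ell+4D$ triples. So Lemma~\ref{lem:mcd} gives
\[
\Pr[X\ge g(Q-P)+\eps\ell/2]\le\exp(-c_0\eps^2\ell),
\]
where $c_0>0$ depends only on $D$. There are at most $(m+1)^J$ choices of the
points. It remains to take $m$ so large that $\log(m+1)/m\le c_0\eps^2/4$ and
$4D/m\le\eps/2$.
\end{proof}

For $\alpha=0$ the theorem is \eqref{eq:diag}, so let $\alpha>0$.

\paragraph{Upper bound.}
Fix $\eta>0$, and take $R$ from Lemma~\ref{lem:off} with $\eps=\eta/2$, or any
larger constant. Let $\mathcal E$ be the event that both of the following hold.
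\begin{itemize}
\item Every path in $[0,n]\times[\alpha n,n+\alpha n]$ with all spans at least
$R$ has $w\le g(Q-P)+\eta n$, where $P$ and $Q$ are its ends.
\item For all $0\le s\le s'\le n$, we have $L^\circ(s,s')\le\beta(s'-s)+\eta n$.
\end{itemize}
For large $n$ these bounds are trivial for lengths below $\eta n/2D$. For the
other lengths we use Lemma~\ref{lem:off}, \eqref{eq:diag} and a union bound.
Thus $\mathcal E$ fails with exponentially small probability.

Assume $\mathcal E$, and let $\Gamma$ be a path from $(0,\alpha n)$ to
$(n,n+\alpha n)$. If all its spans are at least $R$, then
\begin{equation}\label{eq:far}
w(\Gamma)\le\gamma n+\eta n .
\end{equation}
Suppose next that $\Gamma$ has a point of span $d$, where $R\le d<\alpha n$, and
put $a=\alpha n-d$. Cut $\Gamma$ at the first and at the last such point. The
first piece has displacement $(a+t,t)$ and the last has displacement
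$(t',a+t')$, for some $t,t'\ge0$. All spans on these two pieces are at least
$R$. The middle piece advances by $n-a-t-t'$ in each coordinate, and we bound it
by \eqref{eq:cut} and \eqref{eq:move}. Put
\[
\varphi(a,t)\eqdef pa+\beta t-g(a+t,t),
\]
which is nonnegative by \eqref{eq:p}. Adding the three pieces gives
\begin{equation}\label{eq:near}
w(\Gamma)\le\beta n-\lambda a-\varphi(a,t)-\varphi(a,t')+D(d+2)+3\eta n .
\end{equation}
Every path satisfies \eqref{eq:far}, or else \eqref{eq:near} with $d=R$. So on
$\mathcal E$,
\[
\SHIFT(n,\alpha)\le\max(\gamma,\beta-\lambda\alpha)n+3\eta n+O(1).
\]

\paragraph{Lower bound.}
Let $P\le Q$ be real points whose spans are nonnegative and not both zero.
Divide the segment $PQ$ into $M$ equal parts. The span is affine along the
segment, so the number of parts whose bounding box meets the diagonal is bounded
independently of $M$. After scaling by a large $n$, each of the other boxes
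compares two independent words. Letting $M\to\infty$, we obtain
\[
\liminf_{n\to\infty}\tfrac1n\E L(nP,nQ)\ge g(Q-P).
\]
The segment from $(0,\alpha)$ to $(1,1+\alpha)$ gives the lower bound $\gamma$.
The broken line through
\[
(0,\alpha),\quad(\alpha+t,\alpha+t),\quad(1-t,1-t),\quad(1,1+\alpha)
\]
gives $2g(\alpha+t,t)+\beta(1-\alpha-2t)$ whenever $2t\le1-\alpha$. Hence
$\liminf\E\SHIFT(n,\alpha)/n\ge\max(\gamma,H(\alpha))$. By Lemma~\ref{lem:var}
this matches the upper bound. So the mean converges, and concentration completes
the proof.\qed

\section{Proof of Theorem~\ref{thm:shape}}
Call a path from $(0,\alpha n)$ to $(n,n+\alpha n)$ \definition{optimal} if it
contains the positions of the edges of some LCS. We first find where optimal
paths meet the diagonal, and then show that they stay close to it in between.

\paragraph{Reaching the diagonal.}
Let $\alpha>0$. Fix a small $\eta<\alpha/2$. We work on the event that
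$\mathcal E$ holds and
\[
\SHIFT(n,\alpha)\ge\bigl(\max(\gamma,\beta-\lambda\alpha)-\eta\bigr)n .
\]
This event fails with exponentially small probability. If an optimal path has a
point of span $d\in[R,\eta n]$, then for large $n$ inequality \eqref{eq:near}
gives
\begin{equation}\label{eq:tight}
\varphi(a,t)+\varphi(a,t')+\max(0,\gamma-\beta+\lambda\alpha)\,n
\le(\lambda+D+5)\eta n .
\end{equation}
If $\alpha>\alpha_c$, this is impossible for small $\eta$. That proves (a).

Now let $\alpha<\alpha_c$. For small $\eta$, inequality \eqref{eq:far} forces
every optimal path to reach span $R$, so \eqref{eq:tight} holds for each
$d\in[R,\eta n]$. We have $\varphi(a,t)=a\,\varphi(1,t/a)$ and $a\ge\alpha n/2$.
The function $\varphi(1,\cdot)$ is convex and vanishes exactly on $[t_-,t_+]$.
By choosing $\eta$ small, we can therefore make $t/a$ and $t'/a$ as close to
$[t_-,t_+]$ as we wish.

The first and last points of span $d$ have abscissas $a+t$ and $n-t'$. We may
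thus assume that, after division by $n$, these lie within $\eps/2$ of
\[
[\alpha+\alpha t_-,\ \alpha+\alpha t_+]\qquad\text{and}\qquad
[1-\alpha t_+,\ 1-\alpha t_-]
\]
respectively. Taking $d=\lfloor\eta n\rfloor$ proves (b), which is vacuous for
$\alpha=0$. Taking $d=R$ shows that every edge considered in (c) lies between two
points of span $R$ on the path. For $\alpha=0$, every edge lies between two
points of span $0$.

\paragraph{Staying near the diagonal.}
Put $\delta=(\beta-\gamma)/4$. We may assume that $R$ is also large enough for
Lemma~\ref{lem:off} with $\delta$ in place of $\eps$. Suppose that an edge from
$A_s$ as in (c) has $|\mathrm{span}|\ge x>R$. By the previous paragraph it lies
on a piece $\Gamma'$ of an optimal path that goes from $P=(j,j+d)$ to
$Q=P+(\ell,\ell)$, where $d=\pm R$, and whose spans are all at least $R$ in
absolute value. Here $\ell\ge x-R$ and $s-\ell\le j\le s$.

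Remove from the LCS its edges on $\Gamma'$, and also the at most $2D$ earlier
edges that use $A_j$ or $B_{j+d}$. We can then insert an LCS of the box between
$P$ and $Q$ without creating a crossing. By maximality and \eqref{eq:move},
\[
w(\Gamma')\ge L(P,Q)-2D\ge L^\circ(j,j+\ell)-D(R+2).
\]
On the other hand, fix $j$, $d$ and $\ell$. By Lemma~\ref{lem:off} and
\eqref{eq:diag}, with probability at least $1-Ce^{-c\ell}$,
\[
w(\Gamma')\le\gamma\ell+2\delta\ell\qquad\text{and}\qquad
L^\circ(j,j+\ell)\ge\beta\ell-\delta\ell=\gamma\ell+3\delta\ell .
\]
These inequalities are incompatible once $\delta\ell>D(R+2)$. Summing over $j$,
$d$ and $\ell$, we find that for large $x$ the probability in (c) is at most
\[
Ce^{-cn}+\sum_{\ell\ge x-R}2(\ell+1)Ce^{-c\ell}.
\]
No span exceeds $2n$ in absolute value, so (c) follows after adjusting $C$
and~$c$.\qed

\section{Proof of Theorem~\ref{thm:large}}
Until the last paragraph we assume $r<\infty$. We measure sites in units of
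$u\eqdef\lceil\sqrt k/\mu\rceil$. Since $\mu\le D$, we have $u\to\infty$ and
$u\mu/\sqrt k\to1$. For integer points $P\le Q$, write $X(P,Q)\eqdef L(uP,uQ)$.

The next three lemmas also hold with $B'$ in place of $B$ and $0$ in place of
$r$, whatever $\rho$ is. The proofs are the same, except that no symbols are
shared.

\begin{lem}\label{lem:moment}
Let $S$ and $S'$ be sets of at most $au$ and $bu$ sites. Let $Y$ be the length
of an LCS of the concatenation of the $A_s$ with $s\in S$ and the concatenation
of the $B_t$ with $t\in S'$. For $\theta>0$ and $1\le z\le\sqrt k$,
\[
\log\E e^{\theta Y}\le C_\theta(za+b/z),
\]
where $C_\theta$ does not depend on $k$, $a$, $b$ or $z$.
\end{lem}
\begin{proof}
Condition on the patterns. Let $N_A$ and $N_B$ be the lengths of the two words,
and let $T$ be the number of sites in $S\cap S'$ at which both patterns contain
$\mathsf c$. Deleting the $2T$ shared symbols leaves two independent uniform
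words. If $Y'$ is the length of their LCS, then $Y\le2T+Y'$. Counting common
subsequences of each length $j$, we bound the conditional mean of
$e^{\theta Y'}$ by
\[
\sum_j\binom{N_A}j\binom{N_B}j\Bigl(\frac{e^\theta}k\Bigr)^j
\le\exp\Bigl(e^{\theta/2}\,\frac{zN_A+N_B/z}{\sqrt k}\Bigr).
\]
Now $2\theta T+e^{\theta/2}(zN_A+N_B/z)/\sqrt k$ is a sum of independent
nonnegative contributions, one from each site. Each is at most a constant
$K=K(\theta,D)$. Their total mean is $O_\theta(za+b/z)$, because
$\E T\le au\mu\rho=O(a)$. The inequality $e^x\le1+e^Kx$ on $[0,K]$ finishes the
proof.
\end{proof}

\begin{lem}\label{lem:poisson}
For fixed $P\le Q$, the variable $X(P,Q)$ converges to $\cL_r(P,Q)$ in
distribution. Its mean and its exponential moments converge as well.
\end{lem}
\begin{proof}
Give the $i$th symbol of the block at site $t$ the coordinate $(t+i/D)/u$, where
$0\le i<D$. For each pair of equal symbols, one from each word, mark the
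corresponding point of the box. Then $X(P,Q)$ is the size of the longest
strictly increasing chain of marks.

Each site carries a shared symbol with probability $\mu\rho=(r+o(1))/u$,
independently of the others. So the marks that join the two copies of a shared
symbol converge to the diagonal part of $\Pi_r$. By Chebyshev's inequality, each
word has $(x+o(1))\sqrt k$ symbols in a fixed interval of length $x$, in
probability.

Condition on the patterns. The number of shared symbols is bounded in
probability, and each of them has a further mark with probability
$O(1/\sqrt k)$. So we may discard them, and the remaining symbols are
independent and uniform. Reveal those of $A$. The number of them whose value is
repeated in $A$ is bounded in probability, and we discard these for the same
reason. Now each symbol of $B$, independently of the others, matches at most one
symbol of $A$, and matches any given one with probability $1/k$. By the law of
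rare events, the conditional law of these marks tends to that of a Poisson
process of intensity $1$.

Thus the marks converge to $\Pi_r$ in the box. Almost surely no point of $\Pi_r$
is on the boundary and no two share an abscissa or an ordinate. Hence the
longest chain converges too. Lemma~\ref{lem:moment} supplies uniform
integrability.
\end{proof}

Lemma~\ref{lem:poisson} lets $k$ grow in a fixed box, whereas $\beta$ is defined
by letting the box grow with $k$ fixed. The next lemma exchanges the two limits.

\begin{lem}\label{lem:exchange}
Let $\psi$ be a linear form such that $\E\cL_r(P,Q)\le\psi(Q-P)$ for all
$P\le Q$. Then for positive integers $x$ and $y$,
\[
\limsup_{k\to\infty}\ \liminf_{N\to\infty}\
\tfrac1N\E X\bigl((0,0),(Nx,Ny)\bigr)\le\psi(x,y).
\]
\end{lem}
\begin{proof}
Fix a small $\theta>0$ and a large integer $M$. Let $N$ be a multiple of $M$,
and put $J=N(x+y)/M$. Take a path from the origin to $(uNx,uNy)$ that contains
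the positions of an LCS. Cut it after every $Mu$ steps, at points
$Q_0,\dots,Q_J$, and let $P_i=\lfloor Q_i/u\rfloor$ coordinatewise. We call
$(P_i)$ the \definition{skeleton}. Its increments lie in $\{0,\dots,M\}^2$, so
there are at most $(M+1)^{2J}$ skeletons.

Let $S$ be the set of sites $s$ for which $\lfloor s/u\rfloor$ is the abscissa
of one of $P_1,\dots,P_J$. Define $S'$ in the same way from the ordinates. An
edge between $Q_{i-1}$ and $Q_i$ either lies in the box of $X(P_{i-1},P_i)$, or
has its end in $A$ at a site of $S$, or has its end in $B$ at a site of $S'$. So
the LCS has at most $Y_1+Y_2+Y_3$ edges. Here
\[
Y_1=\sum_iX(P_{i-1},P_i),
\]
while $Y_2$ is the LCS length of $B[0,uNy)$ and the restriction of $A$ to $S$,
and $Y_3$ is defined symmetrically. To each of these we apply
\begin{equation}\label{eq:max}
\E\max Y\le\frac1\tau\Bigl(2J\log(M+1)+\max\log\E e^{\tau Y}\Bigr),
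\end{equation}
where the maxima are over skeletons and $\tau>0$.

For $Y_2$, use Lemma~\ref{lem:moment} with $a=J$, $b=Ny$ and $z=\sqrt M$. It
gives $\log\E e^{Y_2}=O(N/\sqrt M)$ for $k\ge M$. So \eqref{eq:max} with $\tau=1$
shows that $\E\max Y_2=O(N/\sqrt M)$. The same holds for $Y_3$.

The randomness at one site affects at most two summands of $Y_1$, one through
$A$ and one through $B$. By Lemma~\ref{lem:finner},
\[
\log\E e^{\theta Y_1}\le\tfrac12\sum_i\log\E e^{2\theta X(P_{i-1},P_i)} .
\]
Up to translation along the diagonal, only finitely many integer boxes with
sides at most $M$ meet the diagonal. For any other box, the law of $X$ depends
only on the sides. So Lemma~\ref{lem:poisson} applies uniformly to all
summands. Together with Lemma~\ref{lem:blm} it shows that, for large $k$,
\[
\log\E e^{2\theta X(P_{i-1},P_i)}\le(e^{2\theta}-1)\psi(P_i-P_{i-1})+1 .
\]
Use \eqref{eq:max} with $\tau=\theta$ and add the three estimates. For large $k$
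and every multiple $N$ of $M$,
\[
\tfrac1N\E X\bigl((0,0),(Nx,Ny)\bigr)\le\frac{e^{2\theta}-1}{2\theta}\psi(x,y)
+O\Bigl(\frac{\log M}{\theta M}+\frac1{\sqrt M}\Bigr).
\]
The implied constant does not depend on $M$ or $\theta$. Let $M\to\infty$ and
then $\theta\to0$.
\end{proof}

\paragraph{The limit of $g$.}
Area-preserving dilations preserve the law of $\Pi_0$. So by \eqref{eq:square},
the mean of $\cL_0$ in an $a\times b$ box is at most $2\sqrt{ab}$, and it is
asymptotic to this for large boxes. Apply Lemma~\ref{lem:exchange} to $A$ and
$B'$ with $\psi(a,b)=a\sqrt{y/x}+b\sqrt{x/y}$. It gives
$\limsup u\,g(x,y)\le2\sqrt{xy}$. In the other direction, superadditivity gives
$u\,g(x,y)\ge\E X((0,0),(Mx,My))/M$. Use Lemma~\ref{lem:poisson} and let
$M\to\infty$. We conclude that
\begin{equation}\label{eq:g}
u\,g(x,y)\to2\sqrt{xy}
\end{equation}
for positive integers $x$ and $y$. By homogeneity and monotonicity,
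\eqref{eq:g} holds uniformly on compact subsets of the closed quadrant. For
$x=y$ it is the theorem of \cite{KLM}.

\paragraph{The limit of $\beta$.}
Write $\kappa=\kappa(r)$. We claim that $\psi(a,b)=\kappa(a+b)/2$ satisfies the
hypothesis of Lemma~\ref{lem:exchange}.

Take an $a\times b$ box with corners $P$ and $Q$, of spans $d$ and $d'$. The map
$(x,y)\mapsto(-y,-x)$ preserves spans, chains and the law of $\Pi_r$. It takes
our box to a $b\times a$ box whose lower corner has span $d'$. Translate this
image along the diagonal so that its lower corner is $Q$. The two boxes have the
same mean, and together they lead from $P$ to $P+(a+b,a+b)$. If we repeat this
pair $j$ times, all the boxes fit in a square on the diagonal of side
$j(a+b)+|d|$. By \eqref{eq:square},
\[
2j\,\E\cL_r(P,Q)\le\kappa\bigl(j(a+b)+|d|\bigr).
\]
Letting $j\to\infty$ proves the claim.

Lemma~\ref{lem:exchange} now gives $\limsup u\beta\le\kappa$. The matching lower
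bound follows from superadditivity and Lemma~\ref{lem:poisson}, as it did for
$g$. So $u\beta\to\kappa$, and therefore $\beta/\gamma\to\kappa/2$.

\paragraph{Case $0<r<\infty$.}
Here $\kappa>2$ by Lemma~\ref{lem:bss}. By \eqref{eq:half}, the supremum in
\eqref{eq:p} may then be restricted to one bounded interval for all large $k$.
So \eqref{eq:g} gives
\[
up\to\sup_{t\ge0}\bigl(2\sqrt{t(1+t)}-\kappa t\bigr)=z,\qquad\text{where }
z=\frac{\kappa-\sqrt{\kappa^2-4}}2 .
\]
To evaluate the supremum, note that $z+1/z=\kappa$ and
$2\sqrt{t(1+t)}\le z(1+t)+t/z$, with equality when $t/(1+t)=z^2$. Hence
$u\lambda\to\sqrt{\kappa^2-4}$, and
\[
\alpha_c=\frac{\beta-\gamma}\lambda\to\frac{\kappa-2}{\sqrt{\kappa^2-4}}
=\sqrt{\frac{\kappa-2}{\kappa+2}}\in(0,1).
\]

\paragraph{Case $r=0$.}
For any $\kappa'>2$ we eventually have $\beta\le\kappa'/u$. By
Lemma~\ref{lem:var}, replacing $\beta$ by $\kappa'/u$ can only increase
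$\alpha_c$. The previous computation then gives
$\limsup\alpha_c\le\sqrt{(\kappa'-2)/(\kappa'+2)}$. So $\alpha_c\to0$.

\paragraph{Case $r=\infty$.}
We have $\lambda\le\beta$ and $\beta\ge\mu\rho$. Therefore
$1\ge\alpha_c\ge1-\gamma/\beta\ge1-\gamma_k/\rho\to1$.\qed

\begin{thebibliography}{99}
\bibitem{ADS} D.~Ahlberg, M.~Damron, and V.~Sidoravicius.
Inhomogeneous first-passage percolation.
\emph{Electron. J. Probab.}, 21, 2016.

\bibitem{BSS} R.~Basu, V.~Sidoravicius, and A.~Sly.
Last passage percolation with a defect line and the solution of the slow bond
problem. arXiv:1408.3464, 2014.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart.
A sharp concentration inequality with applications.
\emph{Random Structures Algorithms}, 16:277--292, 2000.

\bibitem{BH} B.~Bukh and R.~Hogenson.
Length of the longest common subsequence between overlapping words.
arXiv preprint, March 2018.

\bibitem{CS} V.~Chv\'atal and D.~Sankoff.
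Longest common subsequences of two random sequences.
\emph{J. Appl. Probab.}, 12:306--315, 1975.

\bibitem{Fin} H.~Finner.
A generalization of H\"older's inequality and some probability inequalities.
\emph{Ann. Probab.}, 20:1893--1901, 1992.

\bibitem{GMR} S.~Ganguly, E.~Mossel, and M.~Z. R\'acz.
Sequence assembly from corrupted shotgun reads. arXiv:1601.07086, 2016.

\bibitem{HL} T.~Hwa and M.~L\"assig.
Similarity detection and localization.
\emph{Phys. Rev. Lett.}, 76:2591--2594, 1996.

\bibitem{KLM} M.~Kiwi, M.~Loebl, and J.~Matou\v{s}ek.
Expected length of the longest common subsequence for large alphabets.
\emph{Adv. Math.}, 197:480--498, 2005.

\bibitem{LMV} J.~Lember, H.~Matzinger, and A.~Vollmer.
Optimal alignments of longest common subsequences and their path properties.
\emph{Bernoulli}, 20:1292--1343, 2014.

\bibitem{LS} B.~F. Logan and L.~A. Shepp.
A variational problem for random Young tableaux.
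\emph{Adv. Math.}, 26:206--222, 1977.

\bibitem{LW} N.~Luria and N.~Weinberger.
Optimal overlap detection of shotgun reads. arXiv:2502.13813, 2025.

\bibitem{McD} C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge Univ. Press, 1989.

\bibitem{Sep} T.~Sepp\"al\"ainen.
Hydrodynamic profiles for the totally asymmetric exclusion process with a slow
bond. \emph{J. Stat. Phys.}, 102:69--96, 2001.

\bibitem{VK} A.~M. Vershik and S.~V. Kerov.
Asymptotics of the Plancherel measure of the symmetric group and the limiting
form of Young tableaux. \emph{Soviet Math. Dokl.}, 18:527--531, 1977.
\end{thebibliography}
\end{document}
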